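\documentclass{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\sA}{\mathsf A}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Optimal rates for uncertain multiscale diffusions]{Optimal rates for the value function and its gradient in a class of multiscale exit problems with parameter uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study controlled slow-fast diffusions with uncertain drift and noise coefficients, stopped when the slow variable leaves a bounded domain. The coefficients may be nonlinear in the slow variable. The most singular part of the drift is linear in the fast variable, and the next order may be quadratic. Let $\eps$ be the ratio of the time scales, and let the initial fast state be bounded. If the reduced noise does not degenerate in the direction normal to the boundary, we prove that the worst-case value function converges at rate $\eps^{1/2}$, uniformly up to the boundary. If the noise is nondegenerate, or if the system is linear and satisfies a controllability condition, then for continuous solutions of the dynamic programming equation the gradient and the optimal feedback converge at rate $\eps^{1/4}$, locally uniformly in the interior. Neither exponent can be increased in this class. The results strengthen a convergence theorem of Bouanani, Hartmann and Kebiri for linear-quadratic problems driven by a G-Brownian motion.
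\end{abstract}

\maketitle

\section{Introduction}

A reduced model of a multiscale control system is used in two ways. It predicts the optimal cost, and it supplies a feedback law for the original system. The first use calls for an error bound on the value function, the second for a bound on its gradient. When the noise that drives the unresolved variables is known only to lie in a given set, the relevant cost is a worst case over that set, that is, a sublinear expectation \cite{DHP}. The dynamic programming equation is then fully nonlinear. Its solutions need not have three derivatives, so the usual asymptotic expansions are not available.

\subsection*{Error bounds under a sublinear expectation}

Bouanani, Hartmann and Kebiri \cite[Thm.~1]{BHK} consider a linear slow-fast system with quadratic cost and uncertain diffusion coefficient. Their theorem states that a classical solution $v^\eps$ of the dynamic programming equation converges locally uniformly to the reduced value function $\bar v$, and that $\nabla v^\eps$ converges pointwise.

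We treat the nonlinear systems (\ref{sde}) below, with general costs for the slow variable $r$ and with exit of $r$ from a bounded domain. Write $u$ for the fast variable. Our results are as follows.
\begin{enumerate}
\item If the reduced noise is nondegenerate normal to the boundary, then $|v^\eps-\bar v|\le C\eps^{1/2}(1+|u|)$ everywhere, including the boundary and terminal layers. This holds for uniformly bounded viscosity solutions.
\item Suppose that the noise is nondegenerate, or that the system is linear and controllable in the sense of (H2) below. If the $v^\eps$ are continuous, their gradients and the optimal feedbacks converge at rate $\eps^{1/4}$, locally uniformly in the interior.
\item The exponent $1/2$ is optimal already for linear-quadratic problems. The exponent $1/4$ is optimal among the systems (\ref{sde}) with nondegenerate noise.
\end{enumerate}
Convergence of the feedback is stronger than convergence of the gradient, because the feedback contains $\eps^{-1/2}\nabla_uv^\eps$. We identify the limit of this term.

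\subsection*{Existing work}

The closest predecessor of \cite{BHK} is the paper of Kebiri, Neureither and Hartmann \cite{KNH} on bilinear exit problems with a known diffusion coefficient. It gives the rate $\eps^{1/2}$ for the value on compact subsets of the open domain, and convergence of the control process in $L^2$. Linear-quadratic problems and games without exit are analysed through Riccati equations in \cite{GTYZ,GYZ}. For diffusions with a singular drift but without control or uncertainty, see \cite{RX}.

Hu and Wang \cite{HW} prove an averaging principle for nonlinear equations driven by a G-Brownian motion. Related convergence theorems for Bellman equations are in \cite{AB,BK}. Ghilli and Marchi \cite{GM} obtain rates such as $(\eps|\log\eps|)^{1/2}$ when the fast operator is linear. These four papers allow nonpolynomial dependence on the fast variable. Their slow equations have no drift of order $\eps^{-1/2}$, and their convergence results concern the value function only. We know of no earlier rate for the gradient when the diffusion coefficient of the fast variable is uncertain.

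Several of our tools are borrowed. Removing a large drift by a change of variables is the idea of Katzenberger \cite{Kat}. Doubling and tripling of variables for Lipschitz and semiconcavity bounds follow Ishii and Lions \cite{IL}. Changes of the unknown and logarithmic barriers for quadratic gradient terms are classical \cite{LSU,FS}, and so is the use of controllability to obtain regularity \cite{DZ}. The singular profile in Section \ref{sec:opt} is of the kind found by Caffarelli and Stefanelli \cite{CS}. What is added here is a layer function that avoids a logarithmic loss at the boundary, a local semiconvexity bound that is uniform in $\eps$, and the matching lower bounds.

\subsection*{Outline of the article}

Section \ref{sec:model} introduces the model and explains two of its restrictions. The error bounds are stated and proved in Section \ref{sec:conv}, and their optimality is shown in Section \ref{sec:opt}. Section \ref{sec:sum} lists what remains open. The appendix contains the two facts about viscosity solutions that the proofs rely on.

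\section{Slow-fast system}\label{sec:model}

Let $(r,u)\in\R^{n_s}\times\R^{n_f}=\R^n$, and put
\[
\delta=\sqrt\eps,\qquad D^\eps=\operatorname{diag}(I_{n_s},\delta^{-1}I_{n_f}).
\]
We consider the process $X=(R,U)$ given by
\begin{equation}\label{sde}
\begin{aligned}
dX_t={}&D^\eps\big(\delta^{-1}A(R_t)U_t+L(R_t)U_t+Q(R_t)[U_t,U_t]\big)\,dt\\
&+D^\eps\big(b(t,R_t,\theta_t)+B(t,R_t)\alpha_t\big)\,dt+D^\eps\Sigma(t,R_t,\theta_t)\,dW_t .
\end{aligned}
\end{equation}
Here $W$ is a Brownian motion and $\alpha$ is the control. The unknown parameter $\theta$ is an adapted process with values in a compact metric space $\Theta$. The matrices $A$ and $L$ are of size $n\times n_f$, and $Q$ is an $\R^n$-valued symmetric bilinear form. The slow and fast blocks of $A$ are called $A_{12},A_{22}$, and those of $\Sigma$ are called $\Sigma_1,\Sigma_2$.

Let $O\subset\R^{n_s}$ be a bounded $C^2$ domain, and let $\tau$ be the minimum of $T$ and the exit time of $R$ from $O$. The control minimises, and the parameter maximises,
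\[
\E\Big[\int_t^\tau\Big(q(t',R_{t'})+\tfrac12|\alpha_{t'}|^2\Big)dt'+g(\tau,R_\tau)\Big].
\]
The following assumptions are in force throughout.
\begin{itemize}
\item $A,L,Q$ are smooth on $\R^{n_s}$, and $A_{22}(r)$ is Hurwitz for all $r\in\bar O$.
\item $b,B,\Sigma,q$, their first $t$-derivatives and their first two $r$-derivatives are continuous on $[0,T]\times\R^{n_s}\times\Theta$.
\item $g\in C^{1,2}([0,T]\times\R^{n_s})$.
\end{itemize}
We call the system \emph{linear} if $A$ and $B$ are constant, $L=Q=0$, $b=(A_{11}r,A_{21}r)$ with constant matrices, and $\Sigma=\Sigma(\theta)$. These are the dynamics of \cite[Thm.~1]{BHK}.

\subsection{Two restrictions on the model}

The exit set must not confine the fast variable. Take $dR=dW^1$ and $dU=-\eps^{-1}U\,dt+\delta^{-1}dW^2$, with $q=0$ and $g=r^2/2$, and stop on leaving $(-1,1)^2$. The value is
\[
\tfrac12\big(r^2+\E(\tau-t)\big)=\tfrac12r^2+O(\eps),
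\]
and its limit does not solve the reduced equation $\partial_tv+\frac12\partial_r^2v=0$. We therefore replace the bounded exit set of \cite{BHK} by the cylinder $O\times\R^{n_f}$, as in \cite{KNH}.

The linearity in $u$ of the most singular drift cannot simply be dropped either. Let
\[
dR=\delta^{-1}\tanh(U)\,dt+dW^1,\qquad dU=-\eps^{-1}U\,dt+\delta^{-1}\sqrt\theta\,dW^2,
\]
with $\Theta=[1,2]$, $O=(-1,1)$, $q=0$ and $g=r$. For each constant $\theta$, the homogenised process is a Brownian motion without drift, and its value is $r$. Now use the feedback $\theta(u)=1$ for $u>0$ and $\theta(u)=2$ for $u\le0$. The invariant density of $U$ is proportional to $\theta(u)^{-1}e^{-u^2/\theta(u)}$. It gives $\tanh$ a positive mean, because $\tanh(\sqrt\theta z)/\sqrt\theta$ decreases strictly in $\theta$ for $z>0$. By the ergodic theorem, $R$ exits at $+1$ within a time $O(\delta)$ with probability tending to one. So the worst-case value tends to $1$ for all $r\in O$ and $t<T$.

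\section{Convergence of the quantity of interest}\label{sec:conv}

\subsection*{Nonlinear dynamic programming equation}

As in \cite{BHK}, we work with the dynamic programming equation. If $\cL^\eps_\theta$ is the generator of (\ref{sde}) for $\alpha=0$ and constant $\theta$, it reads
\begin{equation}\label{hjb}
\partial_tv^\eps+\sup_\theta\cL^\eps_\theta v^\eps-\tfrac12|B^TD^\eps\nabla v^\eps|^2+q=0
\quad\text{in }(0,T)\times O\times\R^{n_f},
\end{equation}
with $v^\eps=g(t,r)$ for $t=T$ and for $r\in\partial O$.

By a \emph{solution} we mean a bounded function $v$ on $(0,T]\times\bar O\times\R^{n_f}$ whose upper and lower semicontinuous envelopes $v^*,v_*$ are a viscosity subsolution and supersolution, and equal $g$ at $t=T$. The lateral condition is taken in the viscosity sense \cite[Sec.~7]{CIL}: the differential inequality is required also at lateral points where $v^*>g$, respectively $v_*<g$. Bounded classical solutions are included. Perron's method provides a solution bounded by $\sup|g|+T\sup|q|$, with suprema over $[0,T]\times\bar O$. All our estimates are uniform as $t\downarrow0$, so for classical solutions they extend to $t=0$.

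\subsection*{Reduced system and main result}

Put $K=A_{12}A_{22}^{-1}$ and $\bar D=(I_{n_s},-K)$. Let $\Pi(r)$ be the $\R^{n_s}$-valued symmetric bilinear form with
\begin{equation}\label{Pi}
2\Pi[u,A_{22}u]=(\partial_{A_{12}u}K)u-\bar DQ[u,u]\qquad(u\in\R^{n_f}),
\end{equation}
where $\partial_h$ is the $r$-derivative in direction $h$. Each component of (\ref{Pi}) is a Lyapunov equation, which has a unique solution since $A_{22}$ is Hurwitz. With $\Sigma^j$ denoting the columns of $\Sigma$, define
\[
\bar\Sigma=\bar D\Sigma,\qquad \bar B=\bar DB,\qquad
\bar b=\bar Db+\sum_j\Big(\Pi[\Sigma_2^j,\Sigma_2^j]-(\partial_{\Sigma_1^j}K)\Sigma_2^j\Big).
\]
The reduced equation is
\begin{equation}\label{red}
\partial_t\bar v+\sup_\theta\Big\{\tfrac12\bar\Sigma\bar\Sigma^T\colon\nabla^2\bar v+\bar b\cdot\nabla\bar v\Big\}-\tfrac12|\bar B^T\nabla\bar v|^2+q=0
\quad\text{in }(0,T)\times O,
\end{equation}
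with the same data $g$ and the same notion of solution. For a linear system it is the limit equation of \cite{BHK}. We use three conditions on the noise.
\begin{itemize}
\item[(H0)] $\bar\Sigma^T\mathsf n\ne0$ on $[0,T]\times\partial O\times\Theta$, where $\mathsf n$ is the normal to $\partial O$.
\item[(H1)] $\Sigma\Sigma^T$ is positive definite on $[0,T]\times\bar O\times\Theta$.
\item[(H2)] The system is linear, and there is a matrix $\Sigma^\circ$ such that $\Sigma\Sigma^T\ge\Sigma^\circ(\Sigma^\circ)^T$ for all $\theta$, $\operatorname{ran}B\subset\operatorname{ran}\Sigma^\circ$, $\bar D\Sigma^\circ$ has rank $n_s$, and the pair $(A_{22},\Sigma^\circ_2)$ is controllable.
\end{itemize}
Each of (H1) and (H2) makes $\bar\Sigma\bar\Sigma^T$ positive definite, and so implies (H0).

\begin{theorem}\label{main}
Let $v^\eps$, $0<\eps<1$, be uniformly bounded solutions of (\ref{hjb}), and let $\bar v$ be a solution of (\ref{red}).
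\begin{enumerate}
\item[(a)] Assume (H0). Then $\bar v$ is unique and continuous. There is a constant $C$ such that, for all small $\eps$,
\[
|v^\eps(t,r,u)-\bar v(t,r)|\le C\eps^{1/2}(1+|u|)\quad\text{on }(0,T]\times\bar O\times\R^{n_f}.
\]
\item[(b)] Assume (H1) or (H2), and let the $v^\eps$ be continuous in $(0,T)\times O\times\R^{n_f}$. For every compact $\cK\subset[0,T)\times O$ there is a constant $C_\cK$ such that, for all small $\eps$,
\[
|\nabla_rv^\eps-\nabla\bar v|+|\eps^{-1/2}\nabla_uv^\eps+K^T\nabla\bar v|\le C_\cK\,\eps^{1/4}
\]
at all points with $(t,r)\in\cK$, $t>0$, $|u|\le\eps^{-1/4}$ at which $\nabla v^\eps$ exists. Under (H1) it exists at all these points, and under (H2) at almost all of them for each $t$. The optimal feedbacks $-B^TD^\eps\nabla v^\eps$ and $-\bar B^T\nabla\bar v$ differ there by $O(\eps^{1/4})$.
\end{enumerate}
\end{theorem}

The proof takes up the rest of this section. The positive constants $c,C$ may change from line to line and never depend on $\eps$ or $\theta$. The number $\delta$ is always taken small after all other parameters have been fixed. Adding a multiple of $T-t$ to $v^\eps$, $\bar v$ and $g$, we may assume that $q\ge0$ on $[0,T]\times\bar O$. Let $M>0$ bound $|v^\eps|$, $|\bar v|$ and, on a neighbourhood of $\bar O$, also $|g|$.

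\subsection*{Normal form}

Let $P(r)>0$ solve $PA_{22}+A_{22}^TP=-I$. Define $K^\delta,\Pi^\delta$ like $K,\Pi$, with $A+\delta L$ in place of $A$. With $\tilde y=\delta u$, set
\[
s=r-K^\delta(r)\tilde y+\Pi^\delta(r)[\tilde y,\tilde y],\qquad y=P(r)^{1/2}\tilde y,\qquad x=(s,y).
\]
The map $(r,\tilde y)\mapsto x$ is smooth jointly with $\delta$. On $\bar O\times\{0\}$ it is the identity and has an invertible derivative. It is therefore a diffeomorphism of a fixed neighbourhood of this set, with bounds that are uniform for small $\delta$. We regard $v^\eps$ and $r$ as functions of $x$ there. Subscripts $s$ and $y$ denote blocks of vectors and matrices.

\begin{lemma}\label{normal}
In the coordinates $x$, equation (\ref{hjb}) becomes
\[
\cH[v]:=\partial_tv+\sup_\theta\cL_\theta v-\tfrac12|\beta^T\nabla v|^2+q=0,\qquad
\cL_\theta=(\eps^{-1}F+\mu)\cdot\nabla+\tfrac12\sigma\sigma^T\colon\nabla^2 .
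\]
Uniformly in $\delta$ and $\theta$, the field $F=F(x)$ is smooth, and $\mu,\sigma,\beta,q$ are bounded in $C^2$ with respect to $x$ and Lipschitz in $t$. Moreover $|r-s|\le C|y|$, and
\begin{gather}
F_s=O(|y|^3),\qquad F_y=\Lambda(s)y+O(|y|^2),\qquad \langle\Lambda(s)y,y\rangle\le-c|y|^2,\label{F}\\
|\mu_s-\bar b(t,s,\theta)|+|\sigma_s-\bar\Sigma(t,s,\theta)|+|\beta_s-\bar B(t,s)|\le C(\delta+|y|).\label{coef}
\end{gather}
\end{lemma}

\begin{proof}
In the variables $(r,\tilde y)$ the operator $D^\eps\nabla$ is the gradient, the noise coefficient is $\Sigma$, and the drift is $\eps^{-1}\tilde F+b$ with $\tilde F=(A+\delta L)\tilde y+Q[\tilde y,\tilde y]$. Let $F,\sigma,\beta$ be the images of $\tilde F,\Sigma,B$ under the Jacobian of the change of variables. Let $\mu$ be the image of $b$ plus the It\^o correction.

In the derivative of $s$ along $\tilde F$, the terms linear in $\tilde y$ cancel by the definition of $K^\delta$. The quadratic terms cancel by (\ref{Pi}). Next, $\Lambda=P^{1/2}A_{22}P^{-1/2}+O(\delta)$, so $\langle\Lambda y,y\rangle=-\frac12|P^{-1/2}y|^2+O(\delta|y|^2)$. This proves (\ref{F}). At $\delta=0$ and $\tilde y=0$, the Jacobian of $s$ is $\bar D$, and its second derivative in direction $(h_1,h_2)$ is $2\Pi[h_2,h_2]-2(\partial_{h_1}K)h_2$. This gives (\ref{coef}).
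\end{proof}

\subsection*{Boundary and terminal layers}

For a small $\rho\ge\delta$ put
\[
\cD=\{x: r\in\bar O,\ |y|\le\rho\},\qquad \ell=(\eps+|y|^2)^{1/2}.
\]
Let $\Gamma$ be the part of $[0,T]\times\cD$ where $t=T$, $r\in\partial O$ or $|y|=\rho$. Choose $d\in C^2(\R^{n_s})$ positive in $O$ and equal to a multiple of the signed distance near $\partial O$. Scale it so that $|d(s)-d(r)|\le|y|/2$. On $\cD$ we write $d$ for $d(s)$. Thus $d\ge-|y|/2$, and $|d|\le|y|/2$ where $r\in\partial O$. By (H0) and (\ref{coef}) there is $d_0>0$ such that, for all small $\rho$,
\begin{equation}\label{nondeg}
|\sigma^T\nabla d|\ge c\quad\text{on }\cD\cap\{d\le d_0\}.
\end{equation}

\begin{lemma}\label{layer}
Assume (H0) and fix a sufficiently small $\rho$. For small $\delta$ there is a $C^{1,2}$ function $\psi$ on $[0,T]\times\cD$ such that
\begin{enumerate}
\item[(i)] $0\le\psi\le C\ell$, $|\nabla\psi|\le C$, and $\psi\ge c\ell$ on $\Gamma$;
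\item[(ii)] $\psi\le C\delta+\ell^3$ where $d\ge\ell$ and $T-t\ge\delta$;
\item[(iii)] $(\partial_t+\cL_\theta)\psi\le C\delta-c|\nabla\psi|/\delta-c\ell^3/\eps$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=\ell/\delta\ge1$ and $\nu=d/\delta\ge-\lambda/2$. We have $|\nabla\ell|\le1$ and $|\nabla^2\ell|\le C/\ell$. So (\ref{F}) gives, with constants independent of $\rho$,
\begin{equation}\label{Ll}
\delta\cL_\theta\ell\le C_0-c_0\lambda,\qquad \delta|\cL_\theta d|\le C\delta(1+\ell^3/\eps)\le C\rho\lambda .
\end{equation}
We take $\psi=\psi_1+\psi_2+\psi_3+\ell^3$ with the following terms.

\emph{Lateral layer.} Let $\chi(z)=\log(1+e^z)$. Then $0<\chi''\le\chi'$ and $\frac12\min(1,e^z)\le\chi'(z)\le\min(1,e^z)$. Set $\psi_1=\delta\chi(\lambda-\nu)$ and write $\chi'$ for $\chi'(\lambda-\nu)$. For small $\rho$, (\ref{Ll}) gives $\delta\cL_\theta\psi_1\le(C-c\lambda)\chi'$. Hence there are $c_1,C_1,\lambda_0$, independent of $\rho$, with
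\[
\delta\cL_\theta\psi_1\le-3c_1\lambda\chi'+C_1e^{-\nu}\mathbf 1_{\{\lambda\le\lambda_0\}}.
\]
To remove the last term, choose a large $C_2$ and a small $c_2$. Let $k\ge0$ be a bounded $C^2$ function with bounded derivative such that $k'(\nu)=C_2e^{-\nu}$ for $\nu\ge-\lambda_0$ and $k''\le c_2$ on $\R$. Such a function exists: let $k'$ rise slowly from zero over a long interval to the left of $-\lambda_0$. For $\psi_2=\delta k(\nu)$ we have
\[
\delta\cL_\theta\psi_2=k'\,\delta\cL_\theta d+\tfrac12k''|\sigma^T\nabla d|^2 .
\]
Since $|k'|\le C\chi'$, the first term is at most $c_1\lambda\chi'$ for small $\rho$. For the second term there are three cases.
\begin{itemize}
\item If $\nu<-\lambda_0$, then $\lambda>\lambda_0$ and $\chi'\ge\frac12$. The term is at most $c_1\lambda\chi'$ because $c_2$ is small.
\item If $\nu\ge-\lambda_0$ and $d\le d_0$, it is at most $-C_1e^{-\nu}$, by (\ref{nondeg}) and because $C_2$ is large.
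\item If $d>d_0$, it is nonpositive, and $e^{-\nu}\le C\eps$.
\end{itemize}
In all cases $\cL_\theta(\psi_1+\psi_2)\le C\delta-c_1\chi'/\delta$. Also $|\nabla(\psi_1+\psi_2)|\le C\chi'$.

\emph{Terminal layer.} Let $C_3=(C_0+1)/c_0$ and
\[
\psi_3=e^{-c_0(T-t)/\eps}(\ell-C_3\delta)+C_3\delta\ge0 .
\]
By (\ref{Ll}), $(\partial_t+\cL_\theta)\psi_3\le-e^{-c_0(T-t)/\eps}/\delta\le-|\nabla\psi_3|/\delta$.

\emph{Conclusion.} By (\ref{Ll}) again,
\[
\cL_\theta\ell^3\le\delta(C\lambda^2-c\lambda^3)\le C\delta-c\ell^3/\eps,\qquad |\nabla\ell^3|/\delta\le3\ell^3/\eps .
\]
Adding the estimates proves (iii). The upper bounds in (i) and (ii) follow from $\chi(z)\le\log2+z^+$. For the lower bound on $\Gamma$, note that $\psi_1\ge\ell-d\ge\ell/2$ where $r\in\partial O$, that $\psi_3=\ell$ at $t=T$, and that $\ell^3\ge\rho^2\ell$ where $|y|=\rho$.
\end{proof}

\begin{lemma}\label{bdry}
Assume (H0). For a suitable $\rho$ and small $\delta$,
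\[
|v^\eps(t,x)-g(t,s)|\le C(d^++\psi)\quad\text{on }(0,T]\times\cD,
\]
and $|\bar v-g|\le Cd$ on $(0,T]\times\bar O$. The same holds for the envelopes.
\end{lemma}

\begin{proof}
Let $f(d)=a^{-1}\log(1+\kappa d)$, so that $f''=-af'^2$, and define $d_1$ by $f(d_1)=2M$. Given $a$, take $\kappa$ so large that $d_1\le d_0$ and $f'(d_1)\ge1$. Then take $\rho\le1/\kappa$, so that $\kappa d\ge-\frac12$ on $\cD$. On $\cD\cap\{d\le d_1\}$ put
\[
W^\pm=g(t,s)\pm\big(f(d)+N\psi\big).
\]
By (\ref{F}) and (\ref{nondeg}), with $c,C$ independent of $a,\kappa,\rho,N$,
\[
\pm\cH[W^\pm]\le(C-ca)f'^2+Cf'\ell^3/\eps+N\sup_\theta(\partial_t+\cL_\theta)\psi+CN^2|\nabla\psi|^2 .
\]
Fix $a$ with $C-ca\le-1$, and then fix $\kappa$ and $\rho$. By Lemma \ref{layer}, the right side is negative if $N$ is large and then $\delta$ is small.

We have $f(d)\ge-C\ell$ and $|g(t,r)-g(t,s)|\le C\ell$. So for large $N$, Lemma \ref{layer}(i) gives $W^-\le g(t,r)\le W^+$ where $t=T$ or $r\in\partial O$. It also gives $\pm W^\pm\ge M$ where $|y|=\rho$, and the same holds where $d=d_1$.

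A positive maximum of $t((v^\eps)^*-W^+)$ would therefore lie at a point where the subsolution inequality applies. This contradicts $\cH[W^+]<0$. Hence $(v^\eps)^*\le W^+$, and likewise $(v^\eps)_*\ge W^-$. For $d\ge d_1$ the claim is trivial. For $\bar v$, use the barriers $g\pm f(d)$.
\end{proof}

\subsection*{Convergence of the value function}

The function $w=(v^\eps+M+1)^{1/2}$ takes values in $[1,(2M+1)^{1/2}]$ and solves
\begin{equation}\label{weq}
\partial_tw+\sup_\theta\{\cL_\theta w+J(w,Z,q)\}=0,\qquad
J=\frac{|Z'|^2+q}{2w}-w|Z''|^2,
\end{equation}
where $Z=(Z',Z'')=(\sigma^T\nabla w,\beta^T\nabla w)$. The function $\bar w=(\bar v+M+1)^{1/2}$ solves the analogous reduced equation. The point of the substitution is that $\partial_wJ\le-c|Z|^2$. Changing $Z_1$ to $Z_2$ changes $J$ by at most $C|Z_1-Z_2|(|Z_1|+|Z_1-Z_2|)$. So if $m=w_1-w_2>0$, Young's inequality gives
\begin{equation}\label{two}
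J(w_1,Z_1,q_1)-J(w_2,Z_2,q_2)\le-cm|Z_1|^2+\frac{C|Z_1-Z_2|^2}{m}+|q_1-q_2| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(a)]
For $x\in\cD$ and $s'\in\bar O$, let $m$ be either of the functions
\[
w^*(t,x)-\bar w_*(t,s'),\qquad \bar w^*(t,s')-w_*(t,x).
\]
We claim that $m\le\phi$ for suitable $N,N_1,N_2\ge1$, where
\[
\phi=\omega(t)(\xi+N_1\psi),\qquad \xi=(\eps+|s-s'|^2)^{1/2},\qquad \omega=Ne^{N_2(T-t)}.
\]

Lemma \ref{bdry} gives $m\le C(d(s)^++d(s')+\xi+\psi)$. Hence $m\le C(\xi+\psi)$ if $s'\in\partial O$. The same holds if $r\in\partial O$, because then $d(s)^+\le\ell\le C\psi$. It also holds if $t=T$ or $|y|=\rho$, by Lemma \ref{layer}(i). Fix $N$ so large that $m\le\phi$ in these four cases.

If the claim fails, $t(m-\phi)$ has a positive maximum at an interior point, and we apply Lemma \ref{sums} there. By (\ref{coef}), the coefficients $\mu_s,\sigma_s,\beta_s,q$ at $x$ differ from the reduced ones at $s'$ by at most $C(\ell+\xi)$. Since $\ell,\xi\ge\delta$,
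\[
\LL_\theta\xi\le C\ell^3/\eps+C(\ell+\xi)^2/\xi\le C(\xi+\ell^3/\eps).
\]
In the $J$-terms, first delete the contribution of $\nabla\psi$ to the gradient. This costs at most $C'|\nabla\psi|$, where $C'$ depends on $N,N_1,N_2$ but not on $\delta$. After that, $|Z_1-Z_2|\le C\omega(\ell+\xi)$. As $m\ge\omega\xi$, (\ref{two}) bounds the difference of the $J$-terms by $C\omega(\xi+\ell^3/\eps)$. With Lemma \ref{layer}(iii) we obtain
\[
0<\omega\Big[-N_2\xi+C\Big(\xi+\frac{\ell^3}\eps\Big)+N_1\Big(C\delta-c\frac{|\nabla\psi|}\delta-c\frac{\ell^3}\eps\Big)\Big]+C'|\nabla\psi| .
\]
This is false if we choose $N_1$ large, then $N_2$ large, and then $\delta$ small. The claim follows, and with it
\begin{equation}\label{val}
|v^\eps(t,x)-\bar v(t,s')|\le C\big(\delta+|s-s'|+\psi(t,x)\big).
\end{equation}
Taking $s'=r$ proves the bound in (a) for $|y|\le\rho$. For $|y|>\rho$ we have $\delta|u|\ge c$, and the bound is trivial.

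Finally, let $\bar v_1,\bar v_2$ solve (\ref{red}). The claim at $y=0$ and $s'=s$ gives $\bar v_1^*\le(\bar v_2)_*+C\delta$. Letting $\delta\to0$ proves uniqueness and continuity.
\end{proof}

By Lemma \ref{layer}(ii), estimate (\ref{val}) has a sharper interior form. For compact $\cK\subset[0,T)\times O$ and small $\delta$,
\begin{equation}\label{int}
|v^\eps(t,x)-\bar v(t,s)|\le C\delta\qquad\text{if }(t,s)\in\cK,\ t>0,\ |y|\le\delta^{1/3}.
\end{equation}

\subsection*{Uniform semiconvexity}

\begin{proposition}\label{semi}
Under the assumptions of Theorem \ref{main}(b), let $(t_0,s_0)\in[0,T)\times O$ and $x_0=(s_0,0)$. In a neighbourhood of $(t_0,x_0)$, and for $t>0$, the functions $v^\eps(t,\cdot)$ are Lipschitz and semiconvex in $x$. The neighbourhood and the constants do not depend on the small parameter $\eps$. The same holds for $\bar v$ near $(t_0,s_0)$.
\end{proposition}

\begin{proof}
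From now on $\rho$ is a new small radius. We work in the set where $|x-x_0|\le3\rho$, $|t-t_0|\le\rho$ and $t>0$, and we put
\[
\zeta=\rho^2-|x-x_0|^2-(t-t_0)^2 .
\]
By (\ref{F}) and the smoothness of $F$, with constants independent of $\rho$,
\begin{gather}
\langle\nabla F\,h,h\rangle\le-c|h_y|^2+C|y|^2|h|^2,\qquad F\cdot\nabla\zeta\ge c|y|^2,\label{F1}\\
|\nabla^2F_s[h,h]|\le C(|h_y|+|y||h|)^2,\qquad|\nabla^2F_y[h,h]|\le C|h|(|h_y|+|y||h|).\label{F2}
\end{gather}

\emph{Step 1: a concave form of the equation.} Under (H1) or (H2) we can fix $\lambda$ so large that
\[
E:=\sigma\sigma^T-\lambda^{-1}\beta\beta^T\ge\tfrac12\sigma\sigma^T .
\]
Then $z=e^{-\lambda v^\eps}$ solves
\begin{equation}\label{zeq}
\partial_tz+\inf_\theta\{\cL_\theta z+H_\theta(t,x,z,\nabla z)\}=0,\qquad
H_\theta=-\frac{\langle Ep,p\rangle}{2z}-\lambda qz .
\end{equation}
Let $c\le z\le C$ and $|p|\le C$. The second derivative of $H_\theta$ in a direction $(\dot x,\dot z,\dot p)$ is at most $C(|\dot x|^2+\dot z^2)-c|\sigma^T\dot p|^2$. Under (H1) this holds because $E\ge cI$, and under (H2) because $E$ does not depend on $x$. For three such points $\Xi_i=(x_i,z_i,p_i)$, Taylor's formula gives
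\begin{equation}\label{three}
\begin{aligned}
H_\theta(\Xi_1)+H_\theta(\Xi_2)-2H_\theta(\Xi_3)\le{}&C|\Xi_1+\Xi_2-2\Xi_3|+C|x_1-x_2|^2\\
&+C|z_1-z_2|^2-c|\sigma^T(p_1-p_2)|^2 .
\end{aligned}
\end{equation}
It suffices to prove that $w$ is Lipschitz and that $z$ is semiconcave, since $-\log$ is convex and decreasing and $z\ge c$.

\emph{Step 2: Lipschitz bound under (H1).} For $\zeta(t,x_2)>0$ let
\[
m=w(t,x_1)-w(t,x_2),\qquad h=x_1-x_2,\qquad \phi=\omega(t,x_2)|h|,\qquad\omega=N/\zeta .
\]
Suppose that $t(m-\phi)$ has a positive supremum. Along a maximising sequence, $t$ and $m$ stay away from zero. By continuity so does $|h|$, and then so does $\zeta$, because $\phi\le m\le C$. Also $|h|\le C/N$. For large $N$ the supremum is thus attained at an interior point with $0<|h|<\rho$.

By (\ref{F1}), $\langle F(x_1)-F(x_2),h\rangle\le C|y_2|^2|h|^2$ and $F\cdot\nabla\omega\le-c\rho^{-2}|y_2|^2\omega$. So the terms of $\LL_\theta\phi$ that contain $\eps^{-1}F$ sum to at most $\eps^{-1}(C-c\rho^{-2})|y_2|^2\phi$, which is nonpositive for small $\rho$. The other terms of $(\partial_t+\LL_\theta)\phi$ are at most $C\phi/\zeta^2$. In (\ref{two}) we have $|Z_1|\ge cN/\zeta$, $|Z_1-Z_2|\le C\phi/\zeta$ and $m\ge\phi$. Lemma \ref{sums} now yields
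\[
0<(C-cN^2)\phi/\zeta^2,
\]
which is false for large $N$. Thus $m\le\phi$. After decreasing $\rho$, the functions $w$ and $z$ are uniformly Lipschitz in $x$ on the whole working set.

\emph{Step 3: semiconcavity under (H1).} For $\zeta(t,x_3)>0$ let
\begin{gather*}
m=z(t,x_1)+z(t,x_2)-2z(t,x_3),\qquad h=x_1-x_2,\qquad\eta=x_1+x_2-2x_3,\\
\xi=(|\eta|^2+\kappa|h|^4)^{1/2},\qquad\phi=\omega(t,x_3)\xi,\qquad\omega=N/\zeta^2 .
\end{gather*}
The parameters are chosen in the order $\kappa,\rho,\gamma,N$. Suppose that $te^{\gamma t}(m-\phi)$ has a positive supremum. As in Step 2, it is attained at an interior point with $\xi>0$ and $|h|<\rho$. The gradients $p_i$ of Lemma \ref{sums} are bounded by the Lipschitz constant of $z$, and
\[
p_1+p_2=\frac{2\omega\eta}\xi,\qquad p_1-p_2=\frac{4\kappa\omega|h|^2h}{\xi},\qquad p_1+p_2-2p_3=\xi\nabla\omega .
\]
For large $N$ the first identity forces $|\eta|\le|h|^2$. So $\xi$ is comparable to $|h|^2$, and $|p_1-p_2|^2\ge c\omega\phi$.

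Write $F_i=F(x_i)$. The derivative of $\xi^2/2$ along $(F_1,F_2,F_3)$ is
\[
I=\langle\eta,F_1+F_2-2F_3\rangle+2\kappa|h|^2\langle h,F_1-F_2\rangle .
\]
With $\hat F=F((x_1+x_2)/2)$, apply (\ref{F2}) to $F_1+F_2-2\hat F$, and (\ref{F1}) to $\hat F-F_3$ and to $F_1-F_2$. Using $|\eta|\le|h|^2$ and Young's inequality, we get
\[
I\le-c|\eta_y|^2+(C-c\kappa)|h|^2|h_y|^2+C(1+\kappa)\,\bar y^2|h|^4,\qquad \bar y=\max_i|y_i|,
\]
with $c,C$ independent of $\kappa$ and $\rho$. Fix $\kappa$ with $C-c\kappa\le-1$. Since $\bar y\le|y_3|+|\eta_y|+|h_y|$ and $|h|<\rho$, it follows that $I\le C|y_3|^2\xi^2$ for small $\rho$. So the terms of $\LL_\theta\phi$ that contain $\eps^{-1}F$ sum to at most $\eps^{-1}(C-c\rho^{-2})|y_3|^2\phi\le0$.

The remaining drift and noise coefficients of $h$ are $O(|h|)$, and those of $\eta$ are $O(|h|^2)$. Therefore the other terms of $(\partial_t+\LL_\theta)\phi$ are at most $C\phi/\zeta^2$. By Lemma \ref{sums} and (\ref{three}),
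\[
\gamma(m-\phi)<Cm+(C-cN)\phi/\zeta^2 .
\]
This is false for $\gamma=C$ and large $N$. Hence $m\le\phi$, and the case $\eta=0$ is the semiconcavity of $z$.

Steps 1--3 also apply to $\bar v$, under (H1) or (H2), with $F=0$ and no variable $y$.

\emph{Step 4: steering under (H2).} Here the change of variables is linear, $\sigma$ and $\beta$ do not depend on $(t,x)$, and the total drift is $\sA x$ with a matrix $\sA=\sA^\eps$. We have $\langle\sA h,h\rangle\le C|h|^2$ and $\eps\sA\to\operatorname{diag}(0,\Lambda)$. Let $\sigma_\circ$ be the image of $\Sigma^\circ$. The spectra of $0$ and $\Lambda$ are disjoint, so (H2) and the Hautus test show that $(\operatorname{diag}(0,\Lambda),\sigma_\circ)$ is controllable. For small $\eps$ there are thus uniformly bounded matrices $M_j$ with
\[
\sum_{j=0}^{n-1}(\eps\sA)^j\sigma_\circ M_j=I .
\]
We use a standard explicit steering control, see \cite{Zab}. Given $t_1>0$, $\tau\in(0,1]$ and $h_0\ne0$, let $\vartheta$ be a fixed bump function, rescaled to have support in $(t_1,t_1+\tau)$ and integral one. Put
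\[
\nu(t)=-\sum_{j=0}^{n-1}M_j(\eps\partial_t)^j\big(\vartheta(t)e^{(t-t_1)\sA}h_0\big),\qquad
\dot h=\sA h+\sigma_\circ\nu,\quad h(t_1)=h_0 .
\]
Integration by parts in Duhamel's formula gives $h(t_1+\tau)=0$. On $[t_1,t_1+\tau]$ we have
\[
|h|+|\nu|\le a:=C_0\tau^{-n}|h_0|,
\]
with $C_0\ge1$ independent of $\eps$.

\emph{Step 5: both bounds under (H2).} Put
\[
\Delta^1_h=w(t,x+h)-w(t,x),\qquad \Delta^2_h=z(t,x+h)+z(t,x-h)-2z(t,x).
\]
We estimate $\Delta^k_h$ first for $k=1$. Then we decrease $\rho$ and repeat the argument for $k=2$, using the Lipschitz bound.

Suppose that $a\le\rho$, and let $m(t,x)=\Delta^k_{h(t)}(t,x)$. We claim that, where $m>a^k$ and $\zeta>0$,
\begin{equation}\label{meq}
\partial_tm+\sup_\theta\cL_\theta m+C|\nabla m|^2/m+Cm\ge0
\end{equation}
in the viscosity sense. Indeed, translating $x$ by $\pm h(t)$ changes (\ref{weq}) and (\ref{zeq}) only by translating $q$ and adding the drift $\mp\sigma_\circ\nu$. Let $\varphi$ touch $m$ strictly from above. Apply Lemma \ref{sums} to the $k+1$ functions that make up $m$, with
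\[
\phi=\varphi(t,x_{k+1})+j\sum_{i\le k}|x_i-x_{k+1}|^2,\qquad j\to\infty .
\]
Since $\sigma$ is constant, the contribution of the penalty to $\LL_\theta\phi$ tends to zero.
\begin{itemize}
\item For $k=1$ we have $p_1-p_2=\nabla\varphi$. The added drift contributes at most $a|Z_1|\le cm|Z_1|^2+Ca^2/m$. Together with (\ref{two}) and $a<m$, this gives (\ref{meq}).
\item For $k=2$ we have $p_1+p_2-2p_3=\nabla\varphi$. The added drifts contribute at most $a|\sigma^T(p_1-p_2)|$. By (\ref{three}), the lower order terms sum in the limit to at most $C(m+|\nabla\varphi|+a^2)$. This again gives (\ref{meq}).
\end{itemize}

Let $\cB_j=\{\zeta\ge2^{-j},\ t>0\}$, $(t_1,x_1)\in\cB_j$ and $\tau=16^{-j}$. Let $S$ be the maximum of $m^+$ over $\cB_{j+1}\cap\{t_1\le t\le t_1+\tau\}$. On this set define
\[
\varphi=\Big(a^k+Se^{-(\zeta-2^{-j-1})/\sqrt\tau}\Big)e^{N(t_1+\tau-t)/\tau}.
\]
By (\ref{F1}), $F\cdot\nabla\varphi\le0$. So the left side of (\ref{meq}), evaluated at $\varphi$, is at most $(C-N)\varphi/\tau$, which is negative for a fixed large $N$. It stays negative when $\varphi$ is multiplied by a positive nonincreasing smooth function of $t$. Also $m\le\varphi$ where $\zeta=2^{-j-1}$ or $t=t_1+\tau$. Hence, for $\eta>0$, the quotient of $m$ by $(1+\eta/(t-t_1))\varphi$ cannot have a maximum larger than one. It follows that $m\le\varphi$, and in particular
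\[
\Delta^k_{h_0}(t_1,x_1)\le C\big(a^k+Se^{-2^{j-1}}\big).
\]
If $a>\rho$ and $|h_0|\le\rho$, then $\Delta^k_{h_0}\le Ca^k$ holds trivially.

For $\eta>0$, let $S_j$ be the supremum of $\Delta^k_h/(|h|+\eta)^k$ over $(t,x)\in\cB_j$ and $|h|\le\rho$. Then $S_j\le C\eta^{-k}$ and $S\le S_{j+1}(a+\eta)^k$. We have therefore shown that
\[
S_j\le C\,16^{2nj}\big(1+e^{-2^{j-1}}S_{j+1}\big).
\]
The bounded sequence $S_j'=16^{-2nj}S_j$ thus satisfies $S_j'\le C+\frac12S_{j+1}'$ for $j\ge j_0$. Here $j_0$ does not depend on $\eta$ or $\eps$, and we may assume $2^{-j_0}<\rho^2$. Hence $S_{j_0}'\le2C$. Letting $\eta\to0$ gives $\Delta_h^k\le C|h|^k$ on $\cB_{j_0}$.
\end{proof}

\subsection*{Convergence of the gradient}

\begin{proof}[Proof of Theorem \ref{main}(b)]
If $E$ is positive definite, then
\[
-\frac{\langle Ep,p\rangle}{2z}=\min_\nu\Big\{\nu\cdot p+\tfrac12\langle E^{-1}\nu,\nu\rangle z\Big\}.
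\]
For a solution that is Lipschitz in space, $\nu$ may be restricted to a ball. Then (\ref{zeq}) is a uniformly parabolic Bellman equation, and Proposition \ref{EK} applies. It shows that $\bar v\in C^{1,2}$, with $\nabla^2\bar v$ bounded near $\cK$. Under (H1) it also shows that $v^\eps$ is differentiable at the points considered. Under (H2), differentiability almost everywhere follows from Proposition \ref{semi}.

Cover $\cK\times\{0\}$ by finitely many of the neighbourhoods in Proposition \ref{semi}. In each of them, $e(x)=v^\eps(t,x)-\bar v(t,s)$ is semiconvex, uniformly in $t$ and $\eps$. If $|u|\le\eps^{-1/4}$, then $|y|\le C\sqrt\delta$. Let $x$ be such a point at which $e$ is differentiable, and let $|h|=\sqrt\delta$. By semiconvexity and (\ref{int}), applied on a slightly larger compact set,
\[
\nabla e(x)\cdot h\le e(x+h)-e(x)+C|h|^2\le C\delta .
\]
Thus $|\nabla e(x)|\le C\sqrt\delta$. The Jacobian of $s$ with respect to $(r,\tilde y)$ is $\bar D(r)+O(\sqrt\delta)$, and $\nabla\bar v(t,s)=\nabla\bar v(t,r)+O(\sqrt\delta)$. In the original variables, the chain rule gives
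\[
D^\eps\nabla v^\eps=\bar D^T\nabla\bar v+O(\eps^{1/4}).
\]
This is the stated estimate. Multiplying by $-B^T$ gives the estimate for the feedbacks.
\end{proof}

\begin{remark}
For a linear system, (H1) says that the driving G-Brownian motion is nondegenerate. The statement of \cite[Thm.~1]{BHK} does not list such a condition, but its proof divides by a lower volatility bound. Condition (H2) allows degenerate noise, and it holds for the dynamics of the regulator in \cite[Sec.~4.1]{BHK}. Part (a) also covers Langevin dynamics with a nonlinear force, position-dependent friction and an uncertain positive temperature. The triad model in \cite[Sec.~4.2]{BHK} has the form (\ref{sde}), but it needs additional noise in the slow variables to satisfy (H0).
\end{remark}

\section{Optimality of the rates}\label{sec:opt}

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(a)] In the setting of Theorem \ref{main}, assume (H1) or (H2). If $A_{12}(r)^T\nabla\bar v(t,r)\ne0$ at some $(t,r)\in(0,T)\times O$, then there is $u$ with
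\[
\liminf_{\eps\to0}\eps^{-1/2}|v^\eps(t,r,u)-\bar v(t,r)|>0 .
\]
\item[(b)] For every $a\in(0,\frac12)$ there are a system (\ref{sde}) satisfying (H1), with $n_s=n_f=3$, $B=0$ and $\Theta$ an interval, costs $q,g$, and a compact set $\cK\subset[0,T)\times O$, such that for small $\eps$ the solutions in Theorem \ref{main}(b) satisfy
\[
\sup_{(t,r)\in\cK,\ t>0}|\nabla_rv^\eps(t,r,0)-\nabla\bar v(t,r)|\ge c\,\eps^{1/4+a/2}.
\]
\end{enumerate}
\end{theorem}

\subsection{The value function}

\begin{proof}[Proof of Theorem \ref{sharp}(a)]
For fixed $u$ we have $s=r-\delta K(r)u+O(\eps)$. By (\ref{int}), the lower limit is at least $|\nabla\bar v(t,r)\cdot K(r)u|-C$, with $C$ independent of $u$. Since $K^T\nabla\bar v\ne0$, this is positive for a suitable $u$.
\end{proof}

The hypothesis holds, for example, for a linear-quadratic problem with (H1), $n_s=n_f=1$, $A_{12}\ne0$, $O=(0,1)$ and $g=r^2/2$, because $\bar v(t,\cdot)$ is then not constant. So the order $\eps^2$ for the squared error, which appears in the proof of \cite[Thm.~1]{BHK}, cannot hold in general.

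\subsection{The gradient}

The idea is to let the fast variable change the clock of the slow process by a factor $1-\delta$. This is costly near a point where $\nabla\bar v$ is barely better than $\frac12$-H\"older in time. Two-phase self-similar solutions with limited regularity go back to \cite{CS}. We give a construction in full, because we need every small exponent.

\begin{proof}[Proof of Theorem \ref{sharp}(b)]
\emph{Step 1: a profile.} On $\R^3$, the function $t^a\varphi(|r|/\sqrt t)$ solves $(\partial_t+\theta\Delta)(\cdot)=0$ exactly when
\begin{equation}\label{ode}
\theta(\varphi''+2\varphi'/\varrho)-\tfrac12\varrho\varphi'+a\varphi=0 .
\end{equation}
For $\theta=1$, one solution is
\[
\varphi_0=\sum_{k\ge0}c_k\varrho^{2k},\qquad c_0=-1,\qquad c_{k+1}=\frac{(k-a)c_k}{(2k+2)(2k+3)} .
\]
As $c_k>0$ for $k\ge1$, it has a single positive zero $\varrho_0$, and $\varphi_0'(\varrho_0)>0$. A second solution $\varphi_1$ is defined by
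\[
t^a\varphi_1(|r|/\sqrt t)=|r|^{-1}\,\E\big(|r|+i\sqrt{2t}\,\mathcal N\big)^{1+2a},
\]
with $\mathcal N$ standard normal and the principal branch of the power. The right side is real and solves the backward heat equation. For $r\ne0$ it is smooth up to $t=0$, where it equals $|r|^{2a}$. We have $\varphi_1\sim\varrho^{2a}$ at infinity, and
\[
\lim_{\varrho\to0}\varrho\varphi_1(\varrho)=-\sin(\pi a)\,\E|\sqrt2\mathcal N|^{1+2a}<0 .
\]
So $\varphi_1$ has a largest zero $\varrho_1$, and $\varphi_1'(\varrho_1)>0$ by uniqueness for (\ref{ode}).

Put $\theta_0=(\varrho_1/\varrho_0)^2$. Let $\Theta$ be the closed interval with endpoints $1$ and $\theta_0$, and let $G(m)=\max_{\theta\in\Theta}\theta m$. Define
\[
\begin{aligned}
\varphi&=\pm k\varphi_0(\varrho/\sqrt{\theta_0}),& m&=\varphi/\theta_0&&\text{for }\varrho\le\varrho_1,\\
\varphi&=\pm\varphi_1(\varrho),& m&=\varphi&&\text{for }\varrho\ge\varrho_1 .
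\end{aligned}
\]
Here $k>0$ is chosen to make $\varphi$ of class $C^1$. The sign is $+$ if $\theta_0\le1$ and $-$ otherwise, so that $G(m)=\varphi$. Viewing these as radial functions on $\R^3$, we have $\Delta\varphi-\frac12\varrho m'+am=0$ in distributions.

\emph{Step 2: the reduced solution.} Let $\Psi$ be the radial $C^2$ solution of $\Delta\Psi=m$ with $\Psi(0)=-\varphi(0)/(1+a)$. The function $(1+a)\Psi-\frac12\varrho\Psi'+\varphi$ is radial and harmonic, and it vanishes at the origin. So it is zero. Therefore $V(t,r)=t^{1+a}\Psi(|r|/\sqrt t)$ satisfies
\[
-\partial_tV=t^a\varphi(|r|/\sqrt t)=G(\Delta V),\qquad |\partial_tV|+|\nabla^2V|\le C(t+|r|^2)^a .
\]
On $[0,1]\times\{|r|>\varrho_1\}$ the function $V$ is smooth, and $G(\Delta V)=\Delta V\ne0$.

Let $\chi$ be smooth, with $\chi=1$ for $|r|\le\varrho_1+1$ and $\chi=0$ for $|r|\ge\varrho_1+2$. Take
\[
T=1,\qquad O=\{|r|<\varrho_1+3\},\qquad q=0,\qquad g=\chi V(1,\cdot)+(1-\chi)V .
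\]
For $|r|>\varrho_1$ define
\[
\kappa(t,r)=-\frac{(\partial_t+\Delta)\big(\chi\,(1-t)\,\partial_tV\big)}{2\Delta V}.
\]
This equals $-\frac12$ for $\varrho_1<|r|\le\varrho_1+1$. We extend it by $-\frac12$ to a smooth function on $[0,1]\times\R^3$. The system is
\[
dR=U\,dt+\sqrt{2\theta}\,dW^1,\qquad
dU=-\eps^{-1}U\,dt+\delta^{-1}\sqrt{2\theta}\,\big(\kappa(t,R)\,dW^1+dW^2\big),
\]
with independent Brownian motions $W^1,W^2$ in $\R^3$. It has the form (\ref{sde}) and satisfies (H1). Equation (\ref{hjb}) is a uniformly parabolic Bellman equation, and the usual exhaustion by bounded domains gives continuous solutions bounded by $\sup|g|$. The reduced equation is $\partial_t\bar v+G(\Delta\bar v)=0$, so $\bar v=V$.

\emph{Step 3: approximation of $v^\eps$.} Put
\[
V^\delta(t,r)=\chi V\big(t+\delta(1-t),r\big)+(1-\chi)V(t,r).
\]
Then, uniformly for bounded $r$,
\[
\partial_tV^\delta+(1+2\delta\kappa)G(\Delta V^\delta)=O(\eps).
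\]
Indeed, for $|r|\le\varrho_1+1$ the left side vanishes. Elsewhere $\Delta V^\delta$ has the sign of $\Delta V$, and the term of order $\delta$ vanishes by the definition of $\kappa$.

Since $d(R+\eps U)=\sqrt{2\theta}\,((1+\delta\kappa)dW^1+\delta\,dW^2)$, the function $V^\delta(t,r+\eps u)$ solves (\ref{hjb}) up to $O(\eps)$ on $\{|u|\le1/\delta\}$. It differs from $g$ by at most $C\eps|u|$ where $t=1$ or $r\in\partial O$. For large $C_1$, the function
\[
Y=\eps^{3/4}\big(1+\eps|u|^4+C_1(1-t)\big)
\]
satisfies $(\partial_t+\cL_\theta^\eps)Y\le-\eps^{3/4}$ and $Y\ge\eps|u|$. Also $Y\ge\eps^{-1/4}$ where $|u|=1/\delta$. As in Lemma \ref{bdry}, $v^\eps$ lies between the barriers $V^\delta(t,r+\eps u)\pm CY$. Hence
\[
v^\eps(t,r,0)=V^\delta(t,r)+O(\delta^{3/2}).
\]

\emph{Step 4: the lower bound.} For fixed $\xi\in\R^3$, self-similarity and $a<\frac12$ give
\[
v^\eps(\delta,\sqrt\delta\xi,0)-\bar v(\delta,\sqrt\delta\xi)
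=\delta^{1+a}\big(V(2,\xi)-V(1,\xi)+o(1)\big).
\]
The difference $V(2,\xi)-V(1,\xi)=-\int_1^2t^a\varphi(|\xi|/\sqrt t)\,dt$ has opposite signs at $\xi=0$ and at $|\xi|=2\varrho_1$. By the mean value theorem, at time $\delta$ there is a point with $|r|\le2\varrho_1\sqrt\delta$ where the gradients differ by at least $c\delta^{1/2+a}=c\eps^{1/4+a/2}$. So we may take $\cK=[0,\frac12]\times\{|r|\le1\}$.
\end{proof}

\section{Conclusions}\label{sec:sum}

For the exit problems (\ref{sde}), under the conditions of Theorem \ref{main}, model reduction changes the worst-case value by $O(\eps^{1/2})$, and it changes the gradient and the optimal feedback in the interior by $O(\eps^{1/4})$. The exponents for the value and for the gradient are the best possible in this class.

Two questions are left open. The example for the exponent $1/4$ has variable coefficients and $L\ne0$, so it does not exclude a better gradient rate for linear systems. We have also not proved convergence of the gradient for degenerate noise outside (H2).

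\appendix

\section{Viscosity solutions of fully nonlinear PDE}

The first lemma is a form of the parabolic theorem on sums \cite[Thm.~8.3]{CIL}. Consider finitely many equations
\[
\partial_tz_i+\sup_\theta\{\cL^i_\theta z_i+H^i_\theta(t,x_i,z_i,\nabla z_i)\}=0
\]
with jointly continuous coefficients, where $\cL^i_\theta$ has drift $\mu^i$ and noise coefficient $\sigma^i$. Let
\[
\LL_\theta=\sum_i\mu^i\cdot\nabla_{x_i}+\frac12\sum_{i,j}\sigma^i(\sigma^j)^T\colon\nabla^2_{x_ix_j}
\]
be the generator of these diffusions when all are driven by the same Brownian motion.

\begin{lemma}\label{sums}
Let $c_i\ne0$ be numbers of which exactly one is positive. Let $z_i$ be an upper semicontinuous subsolution if $c_i>0$, and a lower semicontinuous supersolution if $c_i<0$. Put $m=\sum_ic_iz_i(t,x_i)$. Suppose that $m-\phi$ has a local maximum at an interior point near which $\phi$ is $C^{1,2}$. Then at that point, for some $\theta$,
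\begin{equation}\label{sumineq}
0\le(\partial_t+\LL_\theta)\phi+\sum_ic_iH^i_\theta(t,x_i,z_i,p_i),\qquad p_i=\nabla_{x_i}\phi/c_i .
\end{equation}
If instead $te^{\gamma t}(m-\phi)$ has a positive local maximum there, the right side of (\ref{sumineq}) exceeds $\gamma(m-\phi)$. Both statements hold for equations with $\inf_\theta$ if exactly one $c_i$ is negative.
\end{lemma}

\begin{proof}
The equations supply the bound on time derivatives that is required in \cite[Thm.~8.3]{CIL}, after reversing time. For every $\eta>0$ that theorem gives elements $(a_i,\nabla_{x_i}\phi,X_i)$ of the closed parabolic superjets of $c_iz_i$ with
\[
\sum_ia_i=\partial_t\phi,\qquad\operatorname{diag}(X_i)\le\nabla^2\phi+\eta I .
\]
Choose $\theta$ optimal in the inequality for the index with the exceptional sign. The other inequalities hold for every $\theta$. Add them, and test the matrix inequality on the columns of the stacked matrices $\sigma^i$. This gives (\ref{sumineq}) up to $O(\eta)$. Let $\eta\to0$ and use the compactness of $\Theta$. For the second statement, apply the first to $\phi+Se^{-\gamma t}/t$, where $S>0$ is the value of the maximum.
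\end{proof}

We also use the interior Evans--Krylov theorem for Bellman equations \cite{Kry,Wang}.

\begin{proposition}\label{EK}
Let $z$ be a continuous viscosity solution, in an open set, of
\[
\partial_tz+\inf_\iota\{a_\iota\colon\nabla^2z+b_\iota\cdot\nabla z+c_\iota z\}=0 .
\]
Assume that the coefficients are bounded and Lipschitz in $(t,x)$ and that $a_\iota\ge cI$, uniformly in $\iota$. Then $z\in C^{1,2}$. If the cylinder $[t,t+\rho^2]\times\{|x'-x|\le\rho\}$ lies in the set, then $|\nabla^2z(t,x)|\le C\sup|z|$, with the supremum taken over the cylinder. The constant depends only on $\rho$, the dimension and the bounds on the coefficients.
\end{proposition}

\end{document}
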